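# Learning and Disagreement When Evidence May Be Fabricated

Claude

*Autonomous unpublished manuscript*

**Abstract**

Common priors are usually defended on the ground that shared evidence brings beliefs together. We examine this defense when the source of the evidence is, with small probability, a partisan who invents the data at no cost, without seeing them, in order to persuade the audience. States and signals are finite. Individuals may have any full-support priors over honest data under which all would learn the state and agree if the source were known to be honest. Letting the sample grow and then the probability of fabrication vanish, we prove the following for all equilibria: (1) The greatest average movement of beliefs towards a state that any report can produce equals the largest share of the population whose priors, given that state, have a common component. (2) A finite population agrees if and only if, in each state, all of its priors have a common component, however small. (3) If almost all pairs of priors are mutually singular, honest evidence moves the beliefs of a vanishing share of the population, at every positive probability of fabrication.

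For finite populations, we also find how fast the probability of fabrication must fall for agreement to survive, and we show that agreement is robust to all motives of the source exactly when priors are mutually absolutely continuous. With binary signals and an atomless distribution of perceived accuracies, no fixed number of competing sources restores learning.

**Keywords:** asymptotic agreement, Bayesian learning, common priors, fabrication, merging of opinions.

**JEL Classification:** C11, C72, D82, D83.

## 1 Introduction

Economic models usually give all players the same prior. The standard defense is that people have seen much the same evidence, and that enough evidence overrides what they believed at the outset (Savage, 1954; Blackwell and Dubins, 1962). Acemoglu, Chernozhukov and Yildiz (2006, 2016; henceforth ACY) showed that this argument is delicate. If two individuals are slightly unsure how signals relate to the state, their beliefs may stay apart even as the doubt vanishes. In the families that ACY characterize, the outcome depends on the tails of the distributions describing the doubt. Regularly varying tails preserve disagreement, and rapidly varying tails remove it.

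The case for common priors thus comes to rest on a primitive that is hard to observe. Yet the most familiar reason for doubting evidence is strategic. People suspect that a study, a poll or an intelligence report was manufactured to persuade them, and what manufactured evidence looks like is determined in equilibrium. ACY (2006, Section 4.5) sketch such a game with one listener. There, the loss of information vanishes with the probability of fabrication.

This paper studies that game with many listeners and finds an exact limit on the agreement that learning can produce. A source publishes $n$ signals. With probability $1-\varepsilon$ they are genuine. Otherwise they are invented by a partisan of one of the states, who does not see the data. Each individual has her own model of genuine signals, which need not be independent, exchangeable or stationary. We take the case most favorable to agreement, in which everyone would learn the state, under everyone's model, if $\varepsilon$ were zero. We show that, for large $n$ and small $\varepsilon$:

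1. The share of the population that evidence can persuade equals the largest share whose models already have a *common component*, that is, a non-zero measure lying below all of them.

2. A finite population agrees if and only if all of its models have a common component in each state. An arbitrarily small component suffices, and it produces agreement even on sample paths to which it gives no weight.

3. When almost all pairs of models are mutually singular, genuine evidence persuades almost nobody, although each individual expects to learn the state herself.

In this environment, learning can amplify a grain of common prior into full agreement, but it cannot supply that grain.

The intuition is that a partisan can copy any report, so genuine evidence is never more persuasive than his typical fabrication. A fabrication persuades an individual only if it resembles what she expects from an honest source. If all models have a common component, the partisan can hide in it and persuade everyone. He then has no reason to use reports that leave anyone in doubt, and genuine evidence stays credible. Without a common component, his typical report persuades only part of the audience. Any report that did better would attract him until it no longer did. This may take exponentially little probability, because the report must be discredited only among those who already find it surprising.

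The condition does not involve tails, and its failure does not require models to be far apart. Two individuals who are certain of slightly different signal accuracies cannot agree unless $\varepsilon$ is exponentially small in $n$. With a continuous density of perceived accuracies, the share persuaded falls like $\sqrt{(\log n)/n}$, with a constant that does not depend on $\varepsilon$. We also show that agreement returns if the source publishes only its conclusion, or if it can address individuals separately.

The game comes from ACY (2006). The idea that a biased sender mixes with an honest type until his messages are equally persuasive appears in their Lemma 5, and in Glazer, Herrera and Perry (2021) and Alonso and Padró i Miquel (2025). Related models of uncertain honesty include Sobel (1985), Chen (2011) and Lipnowski, Ravid and Shishkin (2022). Cheng and Hsiaw (2023) obtain long-run disagreement when one type of sender imitates what another would say in a different state. Our contribution is to determine what survives as the probability of fabrication vanishes, when listeners differ about what honest evidence looks like.

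Other fragility results, such as those of Frick, Iijima and Ishii (2020) and Gentzkow, Wong and Zhang (2025), start from exogenous errors or biases. ACY's Example 1 uses an exogenous uniform contamination to make one individual learn while the other keeps her prior. Strategic doubt behaves differently. An individual who listens alone learns even when her perceived accuracy is wrong, and it is the rest of the audience that can prevent her from learning. Finally, Kalai and Lehrer (1994) show that absolute continuity is necessary for the strong merging of forecasts. It is not necessary for agreement about the state, but Theorem 3 shows that it becomes so once agreement must withstand arbitrary motives of the source.

Section 2 contains the model and the main results. Section 3 treats gradual reporting, competing sources and partisans who see the data. Section 4 gives two applications, and Section 5 discusses the scope of the results. Proofs omitted from the text are in the Appendix.

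## 2 The Single-Source Model

### 2.1 Environment

The state $\theta$ lies in a finite set $\Theta$ with $K\ge2$ elements, and signals lie in a finite set $S$. The population is a probability space $(I,\mu)$. In a *finite population*, $I=\{1,\dots,N\}$ and every individual has positive weight.

Individual $i$ gives state $\theta$ prior probability $\pi^i_\theta\ge\underline\pi>0$. Her *model* in state $\theta$ is a probability measure $P^i_\theta$ on $S^\infty$, with expectation $\mathbb E^i_\theta$. We write $h^i_\theta(x)$ for the probability that the sequence begins with the finite string $x$, and assume $h^i_\theta(x)>0$. These objects are measurable in $i$ and commonly known. If $i$ knew that $x\in S^n$ was genuine, she would hold the *naive posterior*

$$\nu^i_\theta(x)=\frac{\pi^i_\theta h^i_\theta(x)}{\bar h^i(x)},\qquad \bar h^i=\sum_{\theta}\pi^i_\theta h^i_\theta .$$

**Assumption 1** *For all $i$, $j$ and $\theta$, $\mathbb E^i_\theta[1-\nu^j_\theta]\to0$ as $n\to\infty$.*

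A source publishes a report $x\in S^n$. With probability $1-\varepsilon$, where $0<\varepsilon<1$, it is honest and publishes the first $n$ signals. For each $\theta$, with probability $\varepsilon/K$ it is a *partisan* of $\theta$ and draws $x$ from a strategy $\sigma_\theta\in\Delta(S^n)$. Its type is independent of the state and the signals. As in ACY, partisan strategies do not depend on the data. A partisan has no use for the data, so he would not collect them at any positive cost.

Let

$$\eta=\frac{\varepsilon}{K(1-\varepsilon)},\qquad m(x)=\eta\sum_\theta\sigma_\theta(x),$$

so that $\sum_x m(x)=K\eta$. By Bayes' rule, the posterior of $i$ is

$$\phi^i=t^i\nu^i+(1-t^i)\pi^i,\qquad t^i=\frac{\bar h^i}{\bar h^i+m},\tag{1}$$

where $t^i(x)$ is her probability that the report is genuine. Define

$$g^i_\theta(x)=\frac{\phi^i_\theta(x)-\pi^i_\theta}{1-\pi^i_\theta},\qquad G_\theta(x)=\int g^i_\theta(x)\,d\mu(i).$$

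Thus $g^i_\theta$ is 0 if $i$ keeps her prior and 1 if she becomes certain of $\theta$. We call $G_\theta(x)$ the *share persuaded* of $\theta$. The partisan of $\theta$ maximizes it. When the $\pi^i$ coincide, this amounts to maximizing the average belief in $\theta$.

An *equilibrium* is a profile in which each $\sigma_\theta$ is supported on maximizers of $G_\theta$, with beliefs given by (1). Since $G_\theta(x)$ is continuous in the profile, an equilibrium exists by Kakutani's theorem. We fix an arbitrary equilibrium for each $(n,\varepsilon)$ and write

$$c_\theta=\max_{x\in S^n}G_\theta(x).$$

For a quantity $z$ depending on $(n,\varepsilon)$, the notation $\operatorname{Lim}z=z^*$ means that $\lim_{\varepsilon\to0}\limsup_{n\to\infty}|z-z^*|=0$. There is *asymptotic agreement* if

$$\operatorname{Lim}\mathbb E^i_\theta\|\phi^j-\phi^l\|=0\quad\text{for all }i,j,l,\theta,$$

where the norm is the maximum norm.

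### 2.2 Common Components and the Extent of Learning

Write $P^1\wedge\dots\wedge P^k$ for the largest measure lying below each of $P^1,\dots,P^k$. The measures have a *common component* if it is non-zero. Equivalently, each can be written as $aP+(1-a)Q^i$ with the same $a>0$ and the same probability measure $P$. Define

$$\kappa_\theta(k)=\int\big(P^{i_1}_\theta\wedge\dots\wedge P^{i_k}_\theta\big)(S^\infty)\,d\mu^k,\qquad w_\theta=\lim_{k\to\infty}\kappa_\theta(k)^{1/k}.$$

Lemma 2 shows that the limit exists and that, in a finite population,

$$w_\theta=\max\big\{\mu(C):\ (P^i_\theta)_{i\in C}\text{ have a common component}\big\}.\tag{2}$$

In any population, we therefore call $w_\theta$ the *largest share with a common component*. It is zero exactly when almost all pairs of models are mutually singular in state $\theta$.

**Theorem 1** *Fix a state $\theta$.*

1. *For every $\varepsilon$, $\limsup_{n\to\infty}c_\theta\le w_\theta$.*
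2. *Under Assumption 1, $\operatorname{Lim}c_\theta=w_\theta$.*
3. *Under Assumption 1, if $w_{\theta'}>0$ for every $\theta'$, then $\operatorname{Lim}\mathbb E^i_\theta|G_\theta-w_\theta|=0$ for every $i$.*
4. *Under Assumption 1, if $w_\theta=0$, then for every $\varepsilon$ and every $i$,*
$$\lim_{n\to\infty}\mathbb E^i_\theta\int\|\phi^j-\pi^j\|\,d\mu(j)=0.$$

The first two parts identify the most that any report can achieve. The last two show that genuine evidence achieves exactly this, whichever individual's model is correct. The hypothesis of Part 3 always holds in a finite population.

**Corollary 1** *Consider a finite population satisfying Assumption 1.*

1. *There is asymptotic agreement if and only if $P^1_\theta,\dots,P^N_\theta$ have a common component for every $\theta$.*
2. *If weights are equal and $P^1_\theta,\dots,P^N_\theta$ are pairwise singular, then $\operatorname{Lim}\mathbb E^i_\theta\phi^i_\theta=1$, while $\operatorname{Lim}\mathbb E^i_\theta\|\phi^j-\pi^j\|=0$ for all $j\ne i$.*

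**Example 1 (Certainty)** Let $\Theta=\{A,B\}$ and $S=\{a,b\}$. Individual $i$ believes that signals are conditionally independent and match the state with probability $p^i\in(1/2,1)$. Assumption 1 holds, because everyone is eventually convinced by the majority of signals. Models with different accuracies are mutually singular, so $w_\theta$ is the largest atom of the distribution of $p^i$. With two equally weighted individuals and $p^1\ne p^2$, the one whose model is right learns the state and the other learns nothing, however close the accuracies are.

**Example 2 (Bounded uncertainty)** Take a finite population in which $i$ regards the accuracy as uniformly distributed on a closed interval inside $(1/2,1)$. Assumption 1 again holds. There is asymptotic agreement exactly when all the intervals share an interior point. In that case an individual is convinced even by a frequency that lies in someone else's interval and outside her own.

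The proof of Theorem 1 uses three lemmas. The first collects bounds on posteriors.

**Lemma 1** *At every report,*

$$g^i_\theta\le\min\Big\{\nu^i_\theta,\ \frac{h^i_\theta}{h^i_\theta+m}\Big\},\qquad g^i_\theta\ge t^i-\frac{1-\nu^i_\theta}{\underline\pi},\qquad 1-t^i\le\frac{m}{\underline\pi h^i_\theta}.\tag{3}$$

*Consequently,*

$$\mathbb E^i_\theta[1-t^i]\le\frac{K\eta}{\underline\pi},\qquad \mathbb E^i_\theta[1-g^i_\theta]\le\frac{K\eta+\mathbb E^i_\theta[1-\nu^i_\theta]}{\underline\pi}.\tag{4}$$

**Proof.** Drop the indices. By (1), $g=t-t(1-\nu)/(1-\pi)$. Since $\underline\pi\le1-\pi\le1$, this gives the lower bound on $g$, and also $g\le t\nu\le\nu$. Moreover, $t\nu=\pi h/(\bar h+m)\le h/(h+m)$. The third bound follows from $\bar h\ge\underline\pi h$. Multiplying the last two bounds in (3) by $h$ and summing over reports gives (4). ■

By (4) and Assumption 1, each individual expects to learn the state herself when $\varepsilon$ is small, whatever the partisans do.

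The next lemma turns $w_\theta$ into a statement about finite samples. Let

$$\kappa_\theta(k,n)=\int\sum_{x\in S^n}\min_{l\le k}h^{i_l}_\theta(x)\,d\mu^k .$$

**Lemma 2**

1. *$\kappa_\theta(k,n)$ decreases to $\kappa_\theta(k)$ as $n\to\infty$.*
2. *The limit $w_\theta$ exists, it is zero if and only if $\kappa_\theta(2)=0$, and it satisfies (2) in a finite population.*
3. *If $0<w<w_\theta$, there is $d>0$ with the following property. For each $n$, some $q:S^n\to(0,1]$ satisfies*
$$\sum_xq(x)\ge d,\qquad \mu\{i:h^i_\theta(x)\ge q(x)\}\ge w\quad\text{for all }x.$$

**Proof.** Fix $i_1,\dots,i_k$, and let $R$ be the average of their models. The ratios $h^{i_l}_\theta(x)/R(x)$ are bounded martingales under $R$ and converge to $dP^{i_l}_\theta/dR$. Hence the sum of minima converges to the mass of the largest common component. It decreases in $n$, because a minimum of sums is at least the sum of the minima. Dominated convergence gives Part 1.

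For $w\in(0,1)$, let $q(x)$ be the largest $y$ such that $\mu\{i:h^i_\theta(x)\ge y\}\ge w$. It is positive. Put $d_n=\sum_xq(x)$, and note that

$$\int\min_{l\le k}h^{i_l}_\theta(x)\,d\mu^k=\int_0^\infty\mu\{i:h^i_\theta(x)\ge y\}^k\,dy .$$

For $y\le q(x)$, the integrand on the right lies in $[w^k,1]$. For $y>q(x)$, it is at most $w^{k-1}\mu\{i:h^i_\theta(x)\ge y\}$. Summing over $x$ gives

$$w^kd_n\le\kappa_\theta(k,n)\le d_n+w^{k-1}.\tag{5}$$

Suppose that $d=\kappa_\theta(k)-w^{k-1}$ is positive for some $k$. Then (5) gives $d_n\ge d$ for all $n$, and hence $\kappa_\theta(l)\ge dw^l$ for all $l$. Such a $k$ exists whenever $w<\limsup_k\kappa_\theta(k)^{1/k}$. This proves that the limit exists, and it proves Part 3. If $\kappa_\theta(2)>0$, we may take $k=2$ and $w<\kappa_\theta(2)$, so $w_\theta>0$. If $\kappa_\theta(2)=0$, then $\kappa_\theta(k)=0$ for all $k\ge2$.

Finally, in a finite population let $a_C$ be the mass of the largest common component of the group $C$. Then

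$$\max_C a_C\,\mu(C)^k\le\kappa_\theta(k)\le\sum_{C:\,a_C>0}\mu(C)^k,$$

which gives (2). ■

The third lemma bounds the share of the population to whom any one method of fabrication can look genuine.

**Lemma 3** *For every $\sigma\in\Delta(S^n)$ and every $k\ge1$,*

$$\sum_{x:\,\sigma(x)>0}\sigma(x)\int\min\Big\{1,\frac{h^i_\theta(x)}{\eta\sigma(x)}\Big\}d\mu(i)\le\Big(\frac{\kappa_\theta(k,n)}{\eta}\Big)^{1/k}.$$

**Proof.** By Jensen's inequality, the $k$th power of the left side is at most

$$\sum_{x:\,\sigma(x)>0}\sigma(x)\int\prod_{l\le k}\min\Big\{1,\frac{h^{i_l}_\theta(x)}{\eta\sigma(x)}\Big\}d\mu^k .$$

A product of numbers in $[0,1]$ is at most the smallest of them. So this expression is at most $\kappa_\theta(k,n)/\eta$. ■

**Proof of Theorem 1.** (Part 1) In equilibrium, $c_\theta=\sum_x\sigma_\theta(x)G_\theta(x)$. Since $m\ge\eta\sigma_\theta$, (3) and Lemma 3 give

$$c_\theta\le\big(\kappa_\theta(k,n)/\eta\big)^{1/k}\quad\text{for every }k.$$

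Let $n\to\infty$ and then $k\to\infty$.

(Part 2) Define $\ell_\theta(x)=\int(1-\nu^j_\theta(x))\,d\mu(j)$. By Assumption 1 and dominated convergence, $\mathbb E^i_\theta\ell_\theta\to0$ for each $i$, and also $\int\mathbb E^i_\theta\ell_\theta\,d\mu(i)\to0$. By (3),

$$G_\theta(x)\ge\int t^j(x)\,d\mu(j)-\ell_\theta(x)/\underline\pi.\tag{6}$$

In particular $\liminf_nc_\theta\ge0$, which settles the case $w_\theta=0$.

Otherwise take $0<w<w_\theta$, with $d$ and $q$ as in Lemma 2. At each $x$, a share at least $w$ has $h^j_\theta(x)\ge q(x)$. Therefore

$$\int t^j(x)\,d\mu(j)\ge w-\frac{m(x)}{\underline\pi q(x)},\qquad q(x)\le\frac1w\int h^j_\theta(x)\,d\mu(j).\tag{7}$$

Averaging (6) over $x$ with weights proportional to $q(x)$ gives

$$c_\theta\ge w-\frac{1}{\underline\pi d}\Big(K\eta+\frac1w\int\mathbb E^i_\theta\ell_\theta\,d\mu(i)\Big).\tag{8}$$

Let $n\to\infty$, then $\varepsilon\to0$, and then $w\uparrow w_\theta$. Together with Part 1, this proves the claim.

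(Part 3) We first show that

$$\ell_\theta(x)<\min_{\theta'\ne\theta}c_{\theta'}\quad\Longrightarrow\quad c_\theta-\ell_\theta(x)/\underline\pi\le G_\theta(x)\le c_\theta.\tag{9}$$

For $\theta'\ne\theta$, (3) gives $G_{\theta'}(x)\le\ell_\theta(x)<c_{\theta'}$, so the partisan of $\theta'$ does not use $x$. If the partisan of $\theta$ uses it, then $G_\theta(x)=c_\theta$. If he does not, then $m(x)=0$ and every $t^j(x)$ equals 1, so (6) and $c_\theta\le1$ give the lower bound.

By Part 2, for small $\varepsilon$ all the $c_{\theta'}$ stay bounded away from zero as $n\to\infty$. The hypothesis of (9) then holds with $P^i_\theta$-probability tending to 1. Since $G_\theta$ is bounded, the claim follows from Part 2.

(Part 4) By (1), $\|\phi^j-\pi^j\|\le t^j$. By (6), $\int t^j\,d\mu\le c_\theta+\ell_\theta/\underline\pi$. Now apply Part 1. ■

**Proof of Corollary 1.** By (4), asymptotic agreement is equivalent to $\operatorname{Lim}\mathbb E^i_\theta G_\theta=1$ for all $i$ and $\theta$. By Part 3 of Theorem 1, this holds exactly when every $w_\theta$ equals 1. For the second claim, $w_\theta=1/N$, so Part 1 and (6) give $\limsup_n\mathbb E^i_\theta\sum_jt^j\le1$. By (4), $\operatorname{Lim}\mathbb E^i_\theta t^i=\operatorname{Lim}\mathbb E^i_\theta\phi^i_\theta=1$. Hence $\operatorname{Lim}\mathbb E^i_\theta t^j=0$ for $j\ne i$. ■

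### 2.3 How Much Suspicion Agreement Can Withstand

Theorem 1 takes its limits in a particular order and uses a particular payoff. For finite populations, we can drop both restrictions.

Fix $N$ individuals and their priors $\pi^i$. Let a finite set of reports, positive models $h^i_\theta$ on it, and a probability $\varepsilon_n\to0$ all vary with an index $n$. Suppose that each individual expects to learn from genuine data, so that $\mathbb E^i_\theta[1-\nu^i_\theta]\to0$. The partisan of $\theta$ maximizes a fixed continuous function $u_\theta(\phi^1,\dots,\phi^N)$ whose unique maximizer is unanimous certainty of $\theta$. Posteriors *agree* along the sequence if $\mathbb E^i_\theta\|\phi^j-\phi^l\|\to0$ for all $i,j,l,\theta$. For $z<1$, define

$$O_{\theta,n}(z)=\sum_{x:\ \min_j\nu^j_\theta(x)\ge z}\ \min_ih^i_\theta(x).$$

This is the overlap of the models on reports that everyone would find convincing if they were known to be genuine.

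**Theorem 2** *In this setting, the following are equivalent.*

1. *Posteriors agree along some sequence of equilibria.*
2. *Posteriors agree along every sequence of equilibria.*
3. *Naive posteriors agree, and $O_{\theta,n}(z)/\varepsilon_n\to\infty$ for every $\theta$ and every $z<1$.*

**Proof.** By (4), agreement means that $\phi^j_\theta\to1$ in probability under $h^i_\theta$ for all $i,j,\theta$. The same is true for naive posteriors. Let $\delta_n>0$ be the largest value of $1-g^j_\theta(x)$ over all $j$, all $\theta$ and all $x$ in the support of $\sigma_\theta$. By compactness and the uniqueness of the maximizers, $\delta_n\to0$ whenever each partisan's equilibrium payoff tends to $\max u_\theta$.

Suppose that statement 1 holds. Naive posteriors agree, because $\nu^j_\theta\ge g^j_\theta$. For each $\theta$, some reports bring all posteriors close to certainty of $\theta$, so $\delta_n\to0$. On the support of $\sigma_\theta$, (3) gives, for every $j$,

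$$\nu^j_\theta\ge1-\delta_n,\qquad h^j_\theta\ge\frac{1-\delta_n}{\delta_n}\,\eta\sigma_\theta .$$

Summing over the support, $O_{\theta,n}(z)\ge\eta(1-\delta_n)/\delta_n$ for large $n$. Since $\eta\ge\varepsilon_n/K$, statement 3 follows.

Suppose that statement 3 holds, and take any sequence of equilibria. Among the reports counted in $O_{\theta,n}(z)$, one satisfies

$$\frac{m(x)}{\min_ih^i_\theta(x)}\le\frac{K\eta}{O_{\theta,n}(z)}\to0 .$$

At this report, $\phi^j_\theta\ge z-o(1)$ for all $j$. Since $z$ is arbitrary, each partisan's payoff tends to its maximum, and $\delta_n\to0$.

Now consider any report with $\min_j\nu^j_\theta\ge z>1/2$. It has $g^j_{\theta'}<1/2$ for $\theta'\ne\theta$, so for large $n$ no partisan of another state uses it. Either nobody uses it and $\phi^j_\theta=\nu^j_\theta\ge z$, or the partisan of $\theta$ uses it and $\phi^j_\theta\ge1-\delta_n$. Such reports have probability tending to 1 under each $h^i_\theta$. This proves statement 2, which implies statement 1 because equilibria exist. ■

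**Remark 1** The necessity of overlap is unaffected by other kinds of dishonest source, whatever they want or observe, provided that their total probability is $O(\varepsilon_n)$. Their equilibrium behavior can be absorbed into the models $h^i_\theta$, which changes $\sum_x\min_ih^i_\theta(x)$ by $O(\varepsilon_n)$. Agreement therefore still requires the total overlap of the original models to be much larger than $\varepsilon_n$.

Let $D(\rho\|p)$ denote the relative entropy between Bernoulli distributions with means $\rho$ and $p$.

**Corollary 2** *Take a finite population in Example 1 whose accuracies are not all equal. Let $\varepsilon_n=e^{-an}$ with $a>0$, and let*

$$C^*=\min_\rho\max_iD(\rho\|p^i).$$

*Posteriors agree along every sequence of equilibria if $a>C^*$, and along none if $a<C^*$.*

Theorem 2 also covers ACY's model of approximate certainty. Two individuals regard the accuracy of binary signals as unknown, with density on $[0,1]$ proportional to $f(\tau(p-\hat p^i))$. Here $\hat p^1\ne\hat p^2$ lie in $(1/2,1)$, the index $\tau$ tends to infinity, and $f$ is a positive, continuous, symmetric density that is eventually decreasing. As $y\to\infty$, the density is *regularly varying* if $f(zy)/f(y)\to z^{-\alpha}$ for some $\alpha$ and all $z>0$. It is *rapidly varying* if this ratio tends to 0 for all $z>1$.

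**Corollary 3** *Suppose that $f$ is regularly or rapidly varying, and that $\varepsilon_\tau\to0$ with $\varepsilon_\tau\ge\tau^{-k}$ for some $k$ and all large $\tau$. If the sample size grows fast enough with $\tau$, posteriors agree along no sequence of equilibria.*

Thin tails, which guarantee agreement when $\varepsilon=0$, make the overlap of the two models so small that even polynomially small suspicion overwhelms it.

### 2.4 A Converse to the Merging Theorem

A small common component is enough because the partisan wants to persuade everyone. Robustness to other motives requires more. We return to fixed models on $S^\infty$ and to the limits of Section 2.1.

**Theorem 3** *Consider a finite population satisfying Assumption 1.*

1. *If $P^1_\theta,\dots,P^N_\theta$ are mutually absolutely continuous for every $\theta$, there is asymptotic agreement whatever strategies the partisans use, and hence whatever their payoffs.*
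2. *Otherwise there is an individual $i$ such that, when each partisan maximizes $i$'s belief in his state, asymptotic agreement fails for every selection of equilibria.*

**Proof.** (Part 1) The event $\{m>\sqrt\eta\,h^j_\theta\}$ has $P^j_\theta$-probability at most $K\sqrt\eta$. By absolute continuity, its $P^i_\theta$-probability tends to 0 with $\varepsilon$, uniformly in $n$ and in the strategies. Outside this event, $1-t^j\le\sqrt\eta/\underline\pi$. Assumption 1 and (1) now give $\operatorname{Lim}\mathbb E^i_\theta\phi^j_\theta=1$.

(Part 2) Choose $i$, $j$ and $\theta$ so that the part of $P^i_\theta$ singular to $P^j_\theta$ has mass $s>0$. Fix $\varepsilon$. Some report in the support of $\sigma_\theta$ has $h^i_\theta\le\sigma_\theta$, and there $g^i_\theta\le1/(1+\eta)$ by (3). Since that report maximizes $g^i_\theta$, the bound holds at all reports. By (3) and Assumption 1, $t^i\le1/(1+\eta)+o(1)$ in $P^i_\theta$-probability. Hence $m\ge\eta\underline\pi h^i_\theta/2$ with probability tending to 1, and in that event

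$$g^j_\theta\le\frac{h^j_\theta}{m}\le\frac{2}{\eta\underline\pi}\,\frac{h^j_\theta}{h^i_\theta}.$$

The likelihood ratio on the right tends to 0 on a set of $P^i_\theta$-probability $s$. Thus $\limsup_n\mathbb E^i_\theta g^j_\theta\le1-s$ for every $\varepsilon$, whereas $\operatorname{Lim}\mathbb E^i_\theta g^i_\theta=1$ by (4). ■

### 2.5 The Rate at Which Evidence Loses Its Force

The next theorem quantifies Part 4 of Theorem 1 and lets $\varepsilon$ fall with $n$.

**Theorem 4** *In Example 1, suppose that the accuracies lie in an interval $[p_-,p_+]\subset(1/2,1)$ and have a continuous density $\psi$ on it. Let $\varepsilon_n\le1/2$ satisfy $\log(1/\varepsilon_n)=o(n)$. Then, along every sequence of equilibria,*

$$c_A\sim2\Gamma\sqrt{\frac{\log n+2\log(1/\varepsilon_n)}{n}},\qquad \Gamma=\max_p\psi(p)\sqrt{p(1-p)}.$$

*For each $\delta>0$ and all large $n$, every report in which $a$ has frequency at least $1/2+\delta$ persuades exactly the share $c_A$.*

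For fixed $\varepsilon$, the leading term does not depend on $\varepsilon$ at all. Intuitively, a longer report lets each individual test it more sharply against her own model, so any one fabrication passes fewer of these tests. The persuasiveness of genuine evidence must fall in step.

## 3 Generalizations

This section relaxes, in turn, the assumptions of a single date, a single source and an uninformed partisan. The proofs are in the Appendix.

### 3.1 Gradual Reporting

Suppose that the report is revealed one signal at a time, and write $x^r$ for its first $r$ entries. The partisan of $\theta$ maximizes $\sum_{r\le n}\lambda_{r,n}G_\theta(x^r)$. The weights are non-negative and sum to 1, and $\lambda_{r,n}\to0$ as $n\to\infty$ for each fixed $r$. Equal weights are an example. Let $c_\theta$ now be the equilibrium maximum of this sum over all reports.

**Proposition 1** *Parts 1 and 2 of Theorem 1 hold under gradual reporting.*

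### 3.2 Competing Sources

Consider Example 1 with $J$ sources that simultaneously report $n$ signals each. Their types are independent, and each individual regards their genuine data as independent given the state. A partisan maximizes the expected share persuaded. He knows the type probabilities and strategies of the other sources, and may hold any belief about their genuine data.

**Theorem 5** *Suppose that the distribution of accuracies is atomless, and fix $J$ and $\varepsilon$. Along every sequence of equilibria,*

$$\max_{x_1,\dots,x_J}\int\big|\phi^i_A(x_1,\dots,x_J)-\pi^i_A\big|\,d\mu(i)\to0\quad\text{as }n\to\infty .$$

Thus even identical reports from all the sources leave opinion where it began.

### 3.3 Partisans Who See the Data

A partisan who saw unfavorable data in Example 1 could reverse every signal. Each individual would then think that he was imitating her own model, and the proof of Theorem 1 would not apply. An arbitrarily small convex cost of distortion rules out such behavior.

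Let $\rho(x)$ be the frequency of $a$ in $x$. Suppose that the partisan of $\theta$ sees the genuine string $y$ and chooses $x$ to maximize

$$G_\theta(x)-\chi\,(\rho(x)-\rho(y))^2 .$$

**Proposition 2** *Take two equally weighted individuals in Example 1 with $p^1\ne p^2$, and fix $\varepsilon$. For all large $n$, every $\chi\in(0,1/10]$ and every equilibrium, all reports satisfy $G_A(x)<9/10$. Hence asymptotic agreement fails.*

## 4 Applications

### 4.1 The Cost of Transparency

Suppose that Assumption 1 holds and that the source publishes only a verdict in $\Theta$. An honest source names a state that maximizes $\int\nu^j_\theta\,d\mu(j)$. Under every $P^i_\theta$, its verdict is $\theta$ with probability tending to 1. Since $m\le\varepsilon/(1-\varepsilon)$ whatever the partisans do, (1) shows that the posterior after verdict $\theta$ satisfies

$$\liminf_{n\to\infty}\phi^i_\theta\ge\frac{\underline\pi}{\underline\pi+\varepsilon/(1-\varepsilon)}\ge1-\frac{\varepsilon}{\underline\pi}\quad\text{for every }i.$$

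Thus, for small $\varepsilon$, a bare verdict persuades everyone. When $w_\theta=0$, the full data behind that verdict persuade almost nobody. Discarding detail creates the common component that the models of the raw data lack.

### 4.2 Public and Private Communication

Following Farrell and Gibbons (1989), we can compare public with private reports. Take a finite population satisfying Assumption 1, and suppose that each individual sees only the report sent to her. An honest source sends the same genuine data to all, while a partisan may tailor his reports.

Because $G_\theta$ is additive, the game separates into one-person games, each of which has $w_\theta=1$ for every $\theta$. Apply Part 2 of Theorem 1 and (9) to the game of individual $j$. Together with Assumption 1, they give $\operatorname{Lim}\mathbb E^i_\theta\phi^j_\theta=1$ for all $i$ and $j$. There is therefore asymptotic agreement, whether or not the models have a common component. When they have none, the same genuine evidence yields agreement if it is delivered privately and disagreement if it is published.

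## 5 Concluding Remarks

The argument from learning to common priors is meant to show that initial beliefs do not matter. When public evidence may have been invented by an uninformed partisan, they matter in an exact way. Among individuals who would otherwise agree, evidence can persuade just the share whose priors already have a common component. In a finite population, a grain of common prior in each state is necessary and sufficient for agreement.

These conclusions assume that fabrication is free, that honest sources publish their data, and that listeners share equilibrium conjectures about the partisans. Some cases remain open. The results on competing sources and on informed partisans are proved only for Example 1, the first for atomless distributions of accuracy and the second for two individuals with a positive cost of distortion. When $w_\theta$ is positive in some states and zero in others, we have determined the most that a report can achieve, but have not shown that genuine evidence always achieves it. It would be particularly useful to know when competition restores agreement in a small population.

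## 6 Appendix: Omitted Proofs

**Proof of Corollary 2.** The strings containing $a$ exactly $r$ times contribute to $\sum_x\min_ih^i_A(x)$ an amount between $(n+1)^{-1}e^{-n\max_iD(r/n\|p^i)}$ and $e^{-n\max_iD(r/n\|p^i)}$ (Cover and Thomas, 2006, Chapter 11). The minimizer defining $C^*$ lies between the smallest and largest accuracies, so it exceeds $1/2$. At frequencies near it, all naive posteriors on $A$ tend to 1. Hence $O_{A,n}(z)=e^{-nC^*+o(n)}$ for each $z<1$. The same holds for $B$, and Theorem 2 applies. ■

**Proof of Corollary 3.** Under either individual's model, the majority of signals identifies the state with probability tending to 1. So each expects to learn from genuine data, and Theorem 2 applies.

Suppose that $f$ is rapidly varying. Then $f(2y)\le2^{-k-2}f(y)$ for large $y$, and eventual monotonicity gives $f(y)=O(y^{-k-2})$. Under each individual's model in state $A$, the limiting frequency falls on the other individual's side of $(\hat p^1+\hat p^2)/2$ with probability $O(\tau^{-k-1})$. The largest common component therefore has mass $O(\tau^{-k-1})$. By the martingale argument in Lemma 2, so does the finite-sample overlap once the sample is large enough. This is $o(\varepsilon_\tau)$, so statement 3 of Theorem 2 fails.

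Suppose that $f$ is regularly varying. For fixed $\tau$ and limiting frequency $\rho$, individual 2's naive odds on $B$ converge to

$$\frac{\pi^2_B}{\pi^2_A}\,\frac{f(\tau(\rho+\hat p^2-1))}{f(\tau(\rho-\hat p^2))}$$

(ACY, 2006, Lemma 1). Under individual 1's model in state $A$, $\rho\to\hat p^1$ in probability as $\tau\to\infty$. Convergence in the definition of regular variation is locally uniform, so these odds tend to a positive constant. Naive posteriors therefore fail to agree when the sample grows fast enough, as in ACY's Corollary 1. Again statement 3 fails. ■

**Proof of Theorem 4.** Let $X^+$ and $X^-$ be the sets of strings with a strict majority of $a$ and of $b$, respectively. By (1),

$$g^i_A=\frac{\pi^i_A(h^i_A-h^i_B)}{\bar h^i+m}.\tag{10}$$

This is positive on $X^+$ and non-positive elsewhere. So the partisan of $A$ uses only $X^+$, and likewise the partisan of $B$ uses only $X^-$. On $X^+$, $G_A(x)$ depends only on $m(x)$ and on the number $r$ of $a$'s, and it is strictly decreasing in $m(x)$. Thus $m$ is constant across strings with the same $r$. We may therefore replace $h^i_A$ and $h^i_B$ in (10) by binomial probabilities, and $m$ by its total $M(r)$ over these strings. We have $\sum_{r>n/2}M(r)=\eta\in[\varepsilon_n/2,\varepsilon_n]$.

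Write

$$\Lambda=\log(n/\varepsilon_n^2),\qquad\rho=r/n,\qquad b=\sqrt{\rho(1-\rho)\Lambda/n}.$$

Then $\Lambda\to\infty$ and $b\to0$. The binomial probability is $H(r;p)=H(r;\rho)e^{-nD(\rho\|p)}$. Uniformly for $\rho\in[1/2,(1+p_+)/2]$, Stirling's formula bounds $\sqrt n\,H(r;\rho)$ above and away from zero. On the same range, and for bounded $z$, Taylor's formula gives

$$nD(\rho\|\rho+zb)=(1+o(1))\,z^2\Lambda/2.\tag{11}$$

Fix a small $\delta>0$.

*Upper bound.* Some $r$ has $M(r)\ge\eta/n$. The partisan uses it, so by (3),

$$c_A\le\int\min\{1,\ nH(r;p)/\eta\}\,\psi(p)\,dp .$$

If $\rho>(1+p_+)/2$, this bound is exponentially small in $n$. Otherwise $nH(r;p)/\eta\le Ce^{\Lambda/2-nD(\rho\|p)}$ for a constant $C$. By (11) and the convexity of $D(\rho\|\cdot)$, for large $n$,

$$nD(\rho\|p)\ge\frac\Lambda2\,\frac{|p-\rho|}{(1+\delta)b}\quad\text{whenever }|p-\rho|\ge(1+\delta)b .$$

These values of $p$ contribute $O(b/\Lambda)=o(b)$ to the integral. The remaining values contribute at most $2(1+\delta)(\Gamma+o(1))\sqrt{\Lambda/n}$.

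*Lower bound.* Choose a non-degenerate closed interval inside $(p_-,p_+)$ on which $\psi(p)\sqrt{p(1-p)}\ge\Gamma-\delta$. The number of frequencies $r/n$ in it is of order $n$, so one of them has $M(r)=O(\varepsilon_n/n)$. For $|p-\rho|\le(1-\delta)b$, (11) gives $nD(\rho\|p)\le(1-\delta)\Lambda/2$ for large $n$. Hence $H(r;p)$ is at least a constant times $(\varepsilon_n/n)e^{\delta\Lambda/2}$.

For individuals with these accuracies, both $m/h^i_A$ and $h^i_B/h^i_A$ tend to 0 uniformly, so $g^i_A\to1$ by (10). For all others, $g^i_A\ge0$. Therefore

$$c_A\ge2(1-\delta)(\Gamma-\delta-o(1))\sqrt{\Lambda/n}.$$

Letting $\delta\to0$ proves the formula.

Finally, an unused report with frequency at least $1/2+\delta$ would have $G_A=1-o(1)>c_A$, which is impossible. So every such report is used, and it has $G_A=c_A$. ■

**Proof of Proposition 1.** Posteriors at date $r$ are given by (1), with $m$ replaced by its marginal $m_r$ on $S^r$. Applying Lemma 3 to the marginals of $\sigma_\theta$ gives

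$$c_\theta\le\sum_r\lambda_{r,n}\big(\kappa_\theta(k,r)/\eta\big)^{1/k}.$$

The right side tends to $(\kappa_\theta(k)/\eta)^{1/k}$, and Part 1 follows.

For Part 2, if $w_\theta=0$, take expectations in (6) at each date and average. Otherwise take $0<w<w_\theta$, with $d$ and $q$ on $S^n$ as in Lemma 2. Let $q_r$ be the marginal of $q$ on $S^r$. For $y\in S^r$, let $a^i(y)$ be the fraction of $q_r(y)$ contributed by continuations $x$ with $h^i_\theta(x)\ge q(x)$. Then $0\le a^i\le1$, $\int a^i\,d\mu\ge w$ and $h^i_\theta(y)\ge a^i(y)q_r(y)$. It follows that

$$t^i\ge\frac{\underline\pi a^iq_r}{\underline\pi a^iq_r+m_r}\ge a^i-\frac{m_r}{\underline\pi q_r}.$$

Thus (7) holds at every date, with $q_r$ and $m_r$ in place of $q$ and $m$. The $q$-weighted average of $G_\theta(x^r)$ is then at least the right side of (8), with $\ell_\theta$ evaluated at date $r$. Average over dates and take the same limits as before. ■

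**Proof of Theorem 5.** Let $m_j$ be the fabricated mass of source $j$. Individual $i$'s posterior odds on $A$ are her prior odds times $\prod_jL^i_j(x_j)$, where

$$L^i_j=\frac{h^i_A+m_j}{h^i_B+m_j}.$$

Multiplying odds $y$ by $L$ changes the posterior by

$$\Delta(y,L)=\frac{y(L-1)}{(1+y)(1+yL)}.$$

For $L\ge1$,

$$\frac{y}{(1+y)^2}\Big(1-\frac1L\Big)\le\Delta(y,L)\le1-\frac1L.\tag{12}$$

Put $e^i_j=1-\min\{L^i_j,1/L^i_j\}$. Adding the sources one at a time gives $|\phi^i_A-\pi^i_A|\le\sum_je^i_j(x_j)$. It therefore suffices to show that $\int e^i_j(x)\,d\mu(i)\to0$ uniformly in $x$.

For every $i$, the ratio $L^i_j$ exceeds 1 on $X^+$, is below 1 on $X^-$, and equals 1 elsewhere. So partisans of $A$ use only $X^+$, where $e^i_j\le\min\{1,h^i_A/m_j\}$. The symmetric statement holds for $B$. By Lemma 3, under either partisan strategy of source $j$, the mean of $\int e^i_j\,d\mu$ is at most

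$$\beta_n=\big(\kappa_A(2,n)/\eta\big)^{1/2}.$$

Since the distribution of accuracies is atomless, $\beta_n\to0$.

Let $y^i$ be $i$'s odds given the reports of the sources other than $j$. Up to a constant, the payoff from $x$ to the partisan of $A$ at source $j$ is

$$U(x)=\mathbb E\int\frac{\Delta(y^i,L^i_j(x))}{1-\pi^i_A}\,d\mu(i).$$

By (12), his equilibrium payoff is at most $\beta_n/\underline\pi$. Hence $U(x)\le\beta_n/\underline\pi$ for every $x$.

Now fix $x\in X^+$, so that the integrand is non-negative. With probability $\varepsilon^{J-1}$, all other sources are partisans. Condition on this event, and draw $i$ from $\mu$. By Markov's inequality, the probability that $e^i_l(x_l)>1/2$ for some $l\ne j$ is at most $2(J-1)\beta_n$. In the remaining cases, the other likelihood ratios all lie in $[1/2,2]$, so $y^i/(1+y^i)^2\ge\underline\pi\,2^{-J-1}$. By (12),

$$\frac{\beta_n}{\underline\pi}\ge U(x)\ge\varepsilon^{J-1}\underline\pi\,2^{-J-1}\Big(\int e^i_j(x)\,d\mu(i)-2(J-1)\beta_n\Big).$$

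This gives uniform convergence on $X^+$. The partisan of $B$ gives it on $X^-$, and $e^i_j=0$ elsewhere. ■

**Proof of Proposition 2.** Let $p^1<p^2$ and $\zeta=(p^2-p^1)/3$. Write $\sigma_\theta(x|y)$ for the strategies, and define

$$b^i_\theta(x)=\sum_yh^i_\theta(y)\big[\sigma_A(x|y)+\sigma_B(x|y)\big],\qquad a^i(x)=\sum_yh^i_B(y)\,\sigma_A(x|y).$$

Then $b^i_\theta$ has total mass 2, $a^i$ has total mass 1, and $a^i\le b^i_B$. Individual $i$'s likelihood ratio at $x$ is $(h^i_A+\eta b^i_A)/(h^i_B+\eta b^i_B)$.

Suppose that some report has $G_A\ge9/10$. Every report used by the partisan of $A$ then has $G_A\ge4/5$, and hence $g^i_A\ge3/5$ for both individuals. Its likelihood ratio, which equals $(\phi^i_A/\pi^i_A)/(1-g^i_A)$, is therefore at least $5/2$. So, at all reports,

$$\tfrac52\,\eta\,a^i\le h^i_A+\eta b^i_A .$$

Sum this inequality over the reports with $|\rho(x)-p^i|>\zeta$. By the law of large numbers, their $a^i$-probability is at most $4/5+o(1)$. Also, $|\rho(y)-(1-p^i)|\le\zeta$ with $h^i_B$-probability tending to 1. Both estimates are uniform in $\chi$ and in the equilibrium. Thus, for large $n$ and each $i$, there are $y_i$ and $x_i$ with

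$$\sigma_A(x_i|y_i)>0,\qquad|\rho(y_i)-(1-p^i)|\le\zeta,\qquad|\rho(x_i)-p^i|\le\zeta .$$

These strings satisfy $\rho(y_1)>\rho(y_2)$ and $\rho(x_1)<\rho(x_2)$. But adding the partisan's incentive constraints at $y_1$ and $y_2$ gives

$$\big(\rho(x_1)-\rho(x_2)\big)\big(\rho(y_1)-\rho(y_2)\big)\ge0,$$

a contradiction.

Finally, $1-\phi^i_A\le1-\nu^i_A+\eta b^i_B/(\underline\pi h^i_A)$, so $\operatorname{Lim}\mathbb E^i_A\phi^i_A=1$. Asymptotic agreement would then require $\operatorname{Lim}\mathbb E^i_AG_A=1$, which the bound excludes. ■
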